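# The Minimax Number of Mistakes in Contextual Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse reinforcement learning in contextual MDPs when an expert corrects the agent with sampled trajectories. Whenever the agent plays an action that is not $\epsilon$-optimal, the expert marks the state and shows the states visited in one roll-out from it. With $d$-dimensional contexts, $k$ features and $\theta=(1-\gamma)\epsilon/k$, Belogolovsky et al. (2019) bounded the number of corrections by $\tilde O(d^2k^2\theta^{-2})$. We show that with $A$ actions the minimax number is
$$d\cdot\min\big\{kA,\ \theta^{-2(k-1)/(k+3)}\big\},$$
up to a fixed power of $\log(1/\theta)$. For example, with two features and arbitrarily many actions, the optimal exponent of $1/\epsilon$ is $2/5$ rather than $2$. Our algorithm uses the same feedback as the earlier one and tolerates the same near-optimal experts, but it takes exponential time. We also show that, under the Learning With Errors assumption, no polynomial-time agent lowers the exponent $2$, even with two features and two actions.

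## 1 Introduction

Consider an agent that proposes treatments while a clinician supervises it. What counts as a good outcome depends on fixed attributes of the patient, called the context, and the clinician cannot write this dependence down. The clinician can, however, notice a poor decision and show how the treatment should have continued. Each intervention takes the clinician's time, so we want to know how many are needed.

Belogolovsky et al. (2019) modeled this task as Contextual Inverse Reinforcement Learning (COIRL), building on Amin et al. (2017). If the expert reveals exact feature expectations, their ellipsoid method needs a number of interventions that is logarithmic in $1/\epsilon$. Their most general guarantee, the batch ellipsoid theorem (their Theorem 3.4), covers near-optimal experts who provide one finite roll-out. There the bound is quadratic in $1/\epsilon$, as are their bounds for descent methods.

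The quadratic rate is the cost of estimating a mean. But an intervention also tells the agent, with certainty, that one particular action was wrong. We show that this information is useful precisely when the roll-out is not. If the plausible rewards prescribe very different behavior, a roll-out helps to tell them apart. If they prescribe similar behavior, many of them accept a common action, and a rejection of that action removes them all.

Section 2 defines the protocol and reviews earlier bounds. Section 3.1 gives the algorithm, Section 3.2 a nearly matching lower bound, and Section 3.3 a lower bound for efficient agents. Section 3.4 credits the techniques we build on. The longer proofs are in the appendices.

We make three contributions. First, we improve the batch ellipsoid theorem under its own assumptions. Second, we determine the minimax number of mistakes in all parameters, up to logarithmic factors. Third, we show that the earlier exponent is the best one available in polynomial time, under a standard cryptographic assumption.

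## 2 Preliminaries

**Contextual MDPs:** The state space $\mathcal S$ is finite, and there are $A\ge2$ actions. The discount factor is $\gamma\in[0,1)$, and the features are $\phi:\mathcal S\to[0,1]^k$ with $k\ge2$. A context $c$ lies in the simplex $\Delta_{d-1}$. The initial distribution and the transition kernels $P_c$ are known. A mapping $W\in[-1,1]^{d\times k}$ defines the reward $c^TW\phi(s)$, and the true mapping $W^*$ is unknown. We set
$$\theta=\frac{(1-\gamma)\epsilon}{k},\qquad \Lambda=\log\frac1\theta,\qquad \beta=\frac{2(k-1)}{k+3},\qquad H=\Big\lceil\frac{\log(8/\theta)}{1-\gamma}\Big\rceil .$$
We assume $\theta<1$, since otherwise every action is $\epsilon$-optimal. On $\mathbb R^k$ we use the normalized inner product $\langle x,y\rangle=x\cdot y/k$ and its norm $\|\cdot\|$, so that $[-1,1]^k$ lies in the unit ball. The usual Euclidean norm is $|\cdot|_2$.

**Learning from corrections:** Round $t=1,2,\dots$ proceeds as follows.

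1. An adaptive adversary reveals a context $c_t$. It also picks a hidden expert mapping $W_t^*\in[-1,1]^{d\times k}$ with $\|W_t^*-W^*\|_\infty\le\theta/8$ entrywise.
2. The agent chooses a policy and plays an episode. It observes no rewards.
3. The round is a *mistake* if the episode contains a pair $(s,a)$ with $Q^*(s,a)+\epsilon<V^*(s)$, where values refer to $c_t$ and $W_t^*$. The expert then marks any such state $s$, draws a fresh roll-out of an optimal policy from $s$, and shows its states $s_0=s,s_1,\dots,s_H$.

This is the protocol of the batch ellipsoid theorem, with the same roll-out length and the same tolerance. In particular, the expert's actions are not shown. We call the expert *exact* if $W_t^*=W^*$ for all $t$.

Let $M$ be the total number of mistakes. For a given environment, consider the smallest expectation of $M$ that a randomized agent can guarantee against every $W^*$ and every adversary. We write $M^\star$ for the supremum of this quantity over all environments with parameters $d,k,A,\gamma,\epsilon$.

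### 2.1 Repeated IRL and online inverse optimization

Amin et al. (2017) introduced this form of feedback and proved a bound quadratic in $1/\epsilon$. Belogolovsky et al. (2019) added contexts and near-optimal experts, and obtained $M=\tilde O(d^2k^2\theta^{-2})$ with high probability. They also noted that mirror descent extends to adversarial contexts. The standard analysis of that method gives $O(d\theta^{-2})$ (Proposition 3.1). We know of no better bound stated for this protocol.

Much more is known when the expert's optimal feature vector is observed exactly, a problem called online inverse linear optimization. In dimension $n$, Gollapudi et al. (2021) obtained regret $O(n\log T)$ over $T$ rounds, and Cai et al. (2026) obtained $O(n)$ efficiently. Sakaue (2026) reached the optimal $O(\sqrt n)$, and Gupta et al. (2026) did so in polynomial time. These results use the fact that the observed vector is at least as good as the learner's choice, which can fail for a sampled roll-out. They cannot be extended to our protocol: bounded regret would give $O(1/\theta)$ mistakes for fixed $d$ and $k$, and Theorem 3.2 excludes this when $k>5$ and there are many actions.

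## 3 Methods

We first reduce each mistake to a statement about a convex set in $\mathbb R^k$ and design an algorithm around it. We then show that its guarantee is nearly optimal, and that efficient agents cannot match it.

### 3.1 Elimination and reweighting for COIRL

#### 3.1.1 Problem formulation

Fix a context $c$ and a state $s$. We summarize a roll-out from $s$ by
$$\hat y=(1-\gamma)\sum_{h=0}^H\gamma^h\phi(s_h)\in[0,1]^k .$$
Let $Y_a$ be the set of values of $\mathbb E\hat y$ over all policies, possibly randomized and history-dependent, whose first action is $a$. This set is a polytope. The corresponding set for all policies is $Y=\operatorname{conv}\bigcup_aY_a$. For $w\in[-1,1]^k$, define
$$\sigma(w)=\max_{y\in Y}\langle w,y\rangle,\qquad g(w,a)=\sigma(w)-\max_{y\in Y_a}\langle w,y\rangle\ \ge 0 .$$
The agent can compute these objects. We suppress their dependence on $(c,s)$.

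Let $\mathcal N\subset[-1,1]^{d\times k}$ be a grid with covering radius $\theta/12$ in $\|\cdot\|_\infty$ and $|\mathcal N|\le(13/\theta)^{dk}$. Fix $\tilde W\in\mathcal N$ with $\|\tilde W-W^*\|_\infty\le\theta/12$.

**Lemma 3.1.** *Suppose the expert marks $s$, where the agent played $a$. Let $\bar y\in Y$ be the mean of the expert's $\hat y$, conditioned on everything before the roll-out, and let $\tilde w=\tilde W^Tc_t$. Then*
$$\langle\tilde w,\bar y\rangle\ge\sigma(\tilde w)-\frac\theta3,\qquad\text{and}\qquad\langle\tilde w,\bar y-y\rangle>\frac{2\theta}3\quad\text{for all }y\in Y_a .$$
*In particular, $g(\tilde w,a)>2\theta/3$.*

**Proof.** Take two policies $\pi,\pi'$ from $s$, with means $y,y'\in Y$. Truncation removes from each normalized feature expectation a vector in $[0,\gamma^{H+1}]^k$, and $\gamma^{H+1}\le\theta/8$. Moreover, $\|(W_t^*)^Tc_t-\tilde w\|_\infty\le\theta/8+\theta/12$ and $y-y'\in[-1,1]^k$. Hence
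$$\Big|\frac{1-\gamma}{k}\big(V^\pi(s)-V^{\pi'}(s)\big)-\langle\tilde w,y-y'\rangle\Big|\le\frac\theta8+\frac\theta8+\frac\theta{12}=\frac\theta3 .$$
Let $\pi$ be the expert's policy. The difference of values is nonnegative for every $\pi'$, and it exceeds $\epsilon$ if $\pi'$ starts with $a$. ∎

#### 3.1.2 Algorithms

The agent keeps a probability distribution $p$ on $\mathcal N$. At each pair $(c,s)$ it uses two quantities.

**Agreement:** The candidates that accept action $a$, and the largest weight behind any action, are
$$G_a=\{W\in\mathcal N:\ g(W^Tc,a)\le2\theta/3\},\qquad \nu=\max_ap(G_a).$$

**Spread:** The means that candidate $W$ allows the expert to have form the nonempty compact convex set
$$B_W=\{y\in Y:\ \langle W^Tc,y\rangle\ge\sigma(W^Tc)-\theta/3\}.$$
Let $z\in\mathbb R^k$ minimize $\sum_Wp(W)\operatorname{dist}(z,B_W)^2$, with distances measured in $\|\cdot\|$, and let $F$ be the minimum. Let $v_W=\operatorname{Proj}_{B_W}(z)-z$.

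> **Algorithm 1: Eliminate or reweight**
>
> Initialize $p$ to be uniform on $\mathcal N$. In round $t$:
>
> 1. Observe $c_t$. At each state, play an action that maximizes $p(G_a)$.
> 2. If there is no mistake, leave $p$ unchanged. Otherwise, let $a$ be the action played at the marked state, and compute $\nu,z,F,v_W$ at that state.
> 3. If $\nu\ge F/100$, *eliminate*: condition $p$ on $\mathcal N\setminus G_a$.
> 4. If $\nu<F/100$, *reweight*: replace $p(W)$ by $p(W)(1+X_W)$, where
> $$X_W=\frac{\langle v_W,\hat y-z\rangle}{16}+\frac{F-\|v_W\|^2}{32}.$$

The first term of $X_W$ rewards candidates that predict the direction in which the roll-out deviates from $z$. The second term passes part of this gain to candidates that predict little deviation. As a result, the correct candidate gains in either case.

**Lemma 3.2.** *Reweighting produces a probability distribution with the same support. Conditioned on everything before the roll-out, $\mathbb E\big[(1+X_{\tilde W})^{-1}\big]\le1-F/100$.*

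The next lemma says that agreement and spread cannot both be small.

**Lemma 3.3.** *For every $p$, $c$ and $s$,*
$$\max\{\nu,F/100\}\ge\frac1m,\qquad\text{where }m=\min\big\{A,\ 200\,(1536/\theta)^\beta\big\}.$$

Both lemmas are proved in Appendix A. The exponent arises as follows. If $F$ is below $r^2$, a large share of the candidates have a near-optimal mean in a ball of radius about $r$. In such a ball, about $(r/\theta)^{(k-1)/2}$ points suffice to be near-optimal in every direction. Equating this number with $r^{-2}$ gives $\theta^{-\beta}$.

**Theorem 3.1.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$M\le\min\Big\{A,\ 200\Big(\frac{1536}\theta\Big)^{\frac{2(k-1)}{k+3}}\Big\}\cdot\Big(dk\log\frac{13}\theta+\log\frac1\delta\Big).$$

**Proof.** By Lemma 3.1, $\tilde W\notin G_a$ at every mistake. An elimination therefore multiplies $1/p(\tilde W)$ by $1-\nu$. By Lemma 3.2, a reweighting multiplies it by at most $1-F/100$ in conditional expectation. The choice of update does not depend on the roll-out. By Lemma 3.3, the expected factor is thus at most $1-1/m$.

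Let $U_n$ be the value of $1/p(\tilde W)$ after the $n$th mistake, with $U_n=0$ if $M<n$. Then $U_0=|\mathcal N|$ and $\mathbb EU_n\le(1-1/m)\mathbb EU_{n-1}$. Since $U_n\ge1$ whenever $M\ge n$,
$$\Pr(M\ge n)\le|\mathcal N|\,e^{-n/m}.\qquad∎$$

**Remark 3.1.** Linearity in the context is used only to construct the cover $\mathcal N$. The proof applies to any class of mappings from contexts to $[-1,1]^k$ that has a finite $\theta/12$-cover in the supremum norm, such as a neural network with bounded weights. The logarithm of the size of the cover then replaces $dk\log(13/\theta)$.

**Remark 3.2.** Suppose the expert also names its first action $a'$. Lemma 3.1 gives $\tilde W\in G_{a'}\setminus G_a$. The choice of $a$ gives $p(G_{a'}\setminus G_a)\le p(G_a\setminus G_{a'})$, so the first of these disjoint sets has weight at most $1/2$. Conditioning on it yields $M\le dk\log_2(13/\theta)$ for any $A$. This is a variant of the voting argument of Joshi et al. (2025).

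**Projected subgradient descent (PSGD):** When $k$ is large, $\beta$ is close to $2$, and it helps to combine Algorithm 1 with the following standard method. Start from $W=0$. At each state, play an action $a$ for which some $y\in Y_a$ attains $\sigma(W^Tc_t)$. After a mistake, take this $y$ at the marked state, add $\frac\theta3c_t(\hat y-y)^T$ to $W$, and clip the entries to $[-1,1]$.

**Proposition 3.1.** *With probability at least $1-\delta$, PSGD satisfies $M\le(6d+32\log(1/\delta))/\theta^2$.*

This is the analysis of Zinkevich (2003). We include it in Appendix A for completeness.

### 3.2 The minimax number of mistakes

**Theorem 3.2.** *There are absolute constants $C_1,C_2,\theta_0>0$ such that, for all $d\ge1$, $k\ge2$, $A\ge2$, $\gamma\ge1/2$ and $\theta\le\theta_0$,*
$$\frac{C_1}{\min\{k,\Lambda\}^4}\ \le\ \frac{M^\star}{d\,\min\{kA,\ \theta^{-\beta}\}}\ \le\ C_2\,\Lambda^2 .$$
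*The lower bound holds with an exact expert, context-independent dynamics and a fixed sequence of contexts.*

**Proof of the upper bound.** Keep one copy of Algorithm 1 and one of PSGD. Follow one copy until it makes a mistake, update it, and switch to the other. Each copy faces a valid instance of the protocol. If they make $M_1$ and $M_2$ mistakes, then $M\le2\min\{M_1,M_2\}+1$. Integrating the two tail bounds gives
$$\mathbb EM=O\big(\min\{dkA\Lambda,\ dk\theta^{-\beta}\Lambda,\ d\theta^{-2}\}\big).$$
If $k\le\Lambda$, the second term is at most $d\theta^{-\beta}\Lambda^2$. If $k>\Lambda$, the third term equals $d\theta^{-\beta}e^{8\Lambda/(k+3)}\le e^8d\theta^{-\beta}$. ∎

The lower bound is proved in Appendix B. It places the actions on a small sphere of transition probabilities. The actions are far enough apart that only one is acceptable, yet close enough that the roll-outs reveal little about which one it is.

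For fixed $k$ and $A\ge\theta^{-\beta}$, Theorems 3.1 and 3.2 place $M^\star$ between $\Omega(d\theta^{-\beta})$ and $O(d\theta^{-\beta}\Lambda)$. The exponent $\beta$ is therefore exact. It equals $2/5$, $2/3$, $6/7$ and $1$ for $k=2,3,4,5$.

### 3.3 Polynomial-time agents

Algorithm 1 stores exponentially many weights. We call an agent *polynomial-time* if its running time in round $t$ is polynomial in $t$, $1/\epsilon$, $1/(1-\gamma)$ and the description length of the environment and contexts. We use the decisional Learning With Errors (LWE) assumption with the parameters of Regev's (2009) cryptosystem, discarding the negligible tail of the noise.

**Assumption (LWE).** There are an efficiently computable modulus $q\in[n^2,2n^2]$ and a distribution $\chi$ on the integers in $[-q/10,q/10]$ with the following property. Draw $x$ uniformly from $\mathbb Z_q^n$. Then polynomially many independent samples $(u,\ u\cdot x+e \bmod q)$, with $u$ uniform and $e\sim\chi$, cannot be distinguished from uniform samples in polynomial time with non-negligible advantage.

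**Theorem 3.3.** *Assume LWE. Let $1/\epsilon$ and $1/(1-\gamma)\ge4000d^6$ be positive integers that are polynomially bounded and efficiently computable functions of $d$. There is an environment with $k=A=2$, $O(d^3)$ states and context-independent dynamics for which the following holds. For every polynomial-time agent and all large $d$, some $W^*$ and some fixed sequence of contexts force*
$$M\ge\Big\lfloor\frac{C_3}{d^{18}\,\theta^2\log(8/\theta)}\Big\rfloor$$
*with probability at least $1/2$, under an exact expert. Here $C_3>0$ is an absolute constant.*

Take $1/\epsilon$ or $1/(1-\gamma)$ to be a high power of $d$. It follows that, for any $\alpha>0$, no polynomial-time agent guarantees
$$\operatorname{poly}\Big(d,|\mathcal S|,\frac1{1-\gamma}\Big)\,\epsilon^{-2+\alpha}\qquad\text{or}\qquad\operatorname{poly}\Big(d,|\mathcal S|,\frac1\epsilon\Big)\,(1-\gamma)^{-2+\alpha}$$
mistakes. On the same environment, Algorithm 1 makes $O(d\Lambda)$ mistakes in expectation. In the proof (Appendix C), the context is a ciphertext, $W^*$ holds the key, and the optimal first action is the encrypted bit.

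**Table 1.** Expected number of mistakes, with $\beta=2(k-1)/(k+3)$ and $\Lambda=\log(1/\theta)$.

| Agent | Mistakes | Polynomial time |
|---|---|---|
| Batch ellipsoid (Belogolovsky et al., 2019; with high probability) | $\tilde O(d^2k^2\theta^{-2})$ | yes |
| PSGD | $O(d\theta^{-2})$ | yes |
| Algorithm 1 | $O(dk\min\{A,\theta^{-\beta}\}\Lambda)$ | no |
| Algorithm 1 alternated with PSGD | $O(d\min\{kA,\theta^{-\beta}\}\Lambda^2)$ | no |
| Any agent | $\Omega(d\min\{kA,\theta^{-\beta}\}/\min\{k,\Lambda\}^4)$ | either |
| Any efficient agent, in the setting of Theorem 3.3 | $\tilde\Omega(\theta^{-2}/d^{18})$ | yes |

### 3.4 Existing approaches

Playing a plurality action and discarding its supporters after a rejection is the bandit form of the halving algorithm (Littlestone, 1988; Auer and Long, 1999). Hanneke et al. (2026) use it when several answers are correct. The term $A$ in Theorem 3.1 is this known argument applied to a grid. Joshi et al. (2025) vote over a reward class when the expert's answer is visible. Dewasurendra's multiscale vote, as described by Gupta et al. (2026), does so with tolerant tests of optimality.

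The reweighting step has the multiplicative form of Prod (Cesa-Bianchi et al., 2007). The idea that a round must either go well or be informative underlies the analysis of Russo and Van Roy (2016). Lemma 3.3 rests on the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975). To our knowledge, the trade-off between agreement and spread, the exponent $\beta$ and the matching lower bound are new.

Deriving hardness of learning from a decryption function goes back to Kearns and Valiant (1994). Klivans and Sherstov (2009) applied this idea to Regev's cryptosystem. Our reduction must additionally simulate the expert's marks and roll-outs without the key, and this step determines the exponent $2$.

## 4 Discussion

We determined, up to logarithmic factors, how many corrections an agent needs in COIRL with sampled trajectories. The dependence on the context dimension is linear. The dependence on $1/\epsilon$ is at most logarithmic for a fixed action set, and has exponent $2(k-1)/(k+3)$ for unrestricted action sets. Under LWE, the quadratic rate of the ellipsoid and descent methods is the price of computational efficiency.

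The results have limits. The upper and lower bounds differ by a power of $\log(1/\theta)$, and we did not optimize the constants. Algorithm 1 acts by a vote, so its policy need not be optimal for any single mapping. Finally, Theorem 3.3 relies on the expert's actions being hidden, and it does not cover efficient agents that observe them.

# Appendices

## A Proofs for Section 3.1

### A.1 Proof of Lemma 3.2

The squared distance from $z$ to the closed convex set $B_W$ is differentiable, with gradient $-2v_W$. Optimality of $z$ therefore gives $\sum_Wp(W)v_W=0$. Hence $z=\sum_Wp(W)(z+v_W)\in Y$, and so $\|v_W\|$, $\|\hat y-z\|$ and $F$ are all at most $1$. It follows that $|X_W|\le3/32$. Since $F=\sum_Wp(W)\|v_W\|^2$, we also have $\sum_Wp(W)X_W=0$. This proves the first claim.

Write $v=v_{\tilde W}$, $X=X_{\tilde W}$ and $S=F+\|v\|^2$. By Lemma 3.1, $\bar y\in B_{\tilde W}$. As $z+v$ is the projection of $z$ on this convex set, $\langle v,\bar y-z\rangle\ge\|v\|^2$. Thus
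$$\mathbb EX\ge\frac{\|v\|^2}{16}+\frac{F-\|v\|^2}{32}=\frac S{32},\qquad X^2\le\frac{2\|v\|^2}{256}+\frac{2(F-\|v\|^2)^2}{1024}\le\frac{5S}{512}.$$
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore
$$\mathbb E(1+X)^{-1}\le1-\frac{3S}{256}\le1-\frac F{100}.\qquad∎$$

### A.2 Proof of Lemma 3.3

We need the following classical approximation with a constant that does not depend on $k$, so we include its proof.

**Lemma A.1** (Dudley, 1974; Bronshtein and Ivanov, 1975). *Let $k\ge2$ and $\tau>0$, and let $K\subset\mathbb R^k$ be a nonempty compact convex subset of a ball of radius $r$. There is a set $K'\subseteq K$ with $|K'|\le\max\{1,(256r/\tau)^{(k-1)/2}\}$ such that*
$$\max_{y\in K'}\langle w,y\rangle\ge\max_{y\in K}\langle w,y\rangle-\tau\qquad\text{whenever }\|w\|\le1 .$$

**Proof.** Translate and rescale so that the ball is the unit ball. If $\tau\ge2$, any single point of $K$ works. Otherwise, let $E$ be a maximal $2\sqrt\tau$-separated subset of the sphere of radius $2$. The open balls of radius $\sqrt\tau$ around its points are disjoint and lie in the shell between radii $2-\sqrt\tau$ and $2+\sqrt\tau$. Comparing volumes, and using $2k\le4^{k-1}$,
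$$|E|\le\frac{(2+\sqrt\tau)^k-(2-\sqrt\tau)^k}{\tau^{k/2}}\le2k\Big(\frac4{\sqrt\tau}\Big)^{k-1}\le\Big(\frac{16}{\sqrt\tau}\Big)^{k-1}.$$
Let $K'=\operatorname{Proj}_K(E)$. It suffices to treat $\|w\|=1$. Let $y$ maximize $\langle w,\cdot\rangle$ over $K$, and choose $t\ge1$ so that $x=y+tw$ has norm $2$. Pick $x'\in E$ within $2\sqrt\tau$ of $x$, and let $y'=\operatorname{Proj}_K(x')$. Then $\langle x'-y',y-y'\rangle\le0$, so
$$\begin{aligned}t\langle w,y-y'\rangle&=\langle x-x',y-y'\rangle+\langle x'-y',y-y'\rangle-\|y-y'\|^2\\&\le2\sqrt\tau\,\|y-y'\|-\|y-y'\|^2\le\tau .\qquad∎\end{aligned}$$

**Proof of Lemma 3.3.** Every candidate has an action with $g=0$, so $\nu\ge1/A$. Let $r=(\theta/1536)^{\beta/2}$. It remains to show that $\max\{\nu,F/100\}\ge r^2/200$. This is immediate if $F>r^2/2$, so assume $F\le r^2/2$.

By Markov's inequality, the candidates with $\|v_W\|\le r$ have total weight at least $1/2$. For each of them, $B_W$ meets $K=\{y\in Y:\|y-z\|\le r\}$. Apply Lemma A.1 with $\tau=\theta/6$. Since $1-\beta/2=4/(k+3)$,
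$$|K'|\le\Big(\frac{1536\,r}\theta\Big)^{(k-1)/2}=\Big(\frac{1536}\theta\Big)^\beta=r^{-2}.$$
Each of these candidates, with $w=W^Tc$, has a point $y'\in K'$ satisfying
$$\langle w,y'\rangle\ge\sigma(w)-\frac\theta3-\frac\theta6=\sigma(w)-\frac\theta2 .$$
Hence a single $y'$ satisfies this for a set $\mathcal N'$ of candidates with $p(\mathcal N')\ge r^2/2$.

Write $y'=\sum_a\lambda_ay_a$, where $y_a\in Y_a$ and $\lambda$ is a probability vector. For $W\in\mathcal N'$,
$$\sum_a\lambda_a\,g(w,a)\le\sigma(w)-\langle w,y'\rangle\le\frac\theta2 .$$
By Markov's inequality, the actions with $g(w,a)\le2\theta/3$ have $\lambda$-probability at least $1/4$. Therefore
$$\nu\ge\sum_a\lambda_a\,p(G_a)\ge\frac{p(\mathcal N')}4\ge\frac{r^2}8 .\qquad∎$$

### A.3 Proof of Proposition 3.1

At the $i$th mistake, let $Z_i=\langle(\tilde W-W)^Tc_t,\ \hat y-y\rangle\in[-2,2]$. We have $\langle W^Tc_t,\bar y-y\rangle\le0$ by the choice of $y$. By Lemma 3.1, the conditional mean of $Z_i$ is therefore at least $2\theta/3$.

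The potential $\frac1k\sum_{i,j}(W_{ij}-\tilde W_{ij})^2$ is initially at most $d$. Clipping does not increase it, so the $i$th update changes it by at most $-\frac{2\theta}3Z_i+\frac{\theta^2}9$. On the event $M\ge n$, this gives
$$\sum_{i\le n}Z_i\le\frac{3d}{2\theta}+\frac{n\theta}6 .$$
Fix $n$ and let $L=\log(1/\delta)$. Apply the Hoeffding–Azuma inequality to the centered variables $Z_i$, taken to be zero after the last mistake. Outside an event of probability $\delta$, $M\ge n$ implies
$$\sum_{i\le n}Z_i\ge\frac{2n\theta}3-\sqrt{8nL}\ge\frac{2n\theta}3-\frac{n\theta}4-\frac{8L}\theta .$$
The two bounds are incompatible when $n>(6d+32L)/\theta^2$. ∎

## B Proofs for Section 3.2

We first record a form of the classical embedding of Euclidean space in $\ell_1$ (Figiel et al., 1977).

**Lemma B.1.** *Let $n\le k$ and $\rho=1/k$, or let $n\le k/100$ and $\rho=1/3$. There is a matrix $\Gamma\in[-1,1]^{n\times k}$ such that $\{\Gamma w/k:\ w\in[-1,1]^k\}$ contains every $x\in\mathbb R^n$ with $|x|_2\le\rho$.*

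**Proof.** In the first case, take the first $n$ rows of the identity matrix. In the second, let the columns $\xi_1,\dots,\xi_k$ be independent uniform sign vectors. The set in question is convex and compact, with support function $f(x)=\frac1k\sum_i|\xi_i\cdot x|$.

For a unit vector $x$, the variable $\xi_i\cdot x$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality then gives $\mathbb Ef(x)\ge1/\sqrt3$. Let $\varepsilon_i$ be independent uniform signs. By symmetrization, and by the contraction principle for the $1$-Lipschitz map $|\cdot|$ (Ledoux and Talagrand, 1991),
$$\mathbb E\sup_{|x|_2=1}\big(\mathbb Ef(x)-f(x)\big)\le\frac2k\,\mathbb E\sup_{|x|_2=1}\sum_i\varepsilon_i|\xi_i\cdot x|\le\frac2k\,\mathbb E\Big|\sum_i\varepsilon_i\xi_i\Big|_2\le2\sqrt{\frac nk}\le\frac15 .$$
So some realization has $f\ge1/\sqrt3-1/5>1/3$ on the whole unit sphere. ∎

**Lemma B.2.** *Let $\gamma\ge1/2$, and let $\ell\ge2$, $B\ge1$ and $2\le N\le A$ be integers. Suppose Lemma B.1 applies with $n=B\ell$ and radius $\rho$, and that*
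$$162\,\ell^2\theta^2B\,N^{(\ell+3)/(\ell-1)}\le\rho^2.\tag{1}$$
*Then $M^\star\ge dBN/12$.*

**Proof.** Set
$$\alpha=N^{-1/(\ell-1)},\qquad\eta=\frac\rho{\sqrt B},\qquad\kappa=\frac{9\ell\theta}{\eta\alpha^2}.$$
Condition (1) says that $N\kappa^2\le1/2$. In particular, $\kappa<1$.

By a volume comparison, a maximal $\alpha$-separated subset of the unit ball of $\mathbb R^{\ell-1}$ has at least $\alpha^{-(\ell-1)}=N$ points. Lifting them to a hemisphere gives Euclidean unit vectors $u_1,\dots,u_N\in\mathbb R^\ell$ at pairwise distance at least $\alpha$. Index the rows of $\Gamma$ by $(b,j)\in[B]\times[\ell]$.

*Environment.* The initial state is uniform over $B$ states $b\in[B]$, which have zero features. From state $b$, action $a\in[N]$ leads to an absorbing state $(b,j,\pm)$, where
$$P\big((b,j,\pm)\mid b,a\big)=\frac{1\pm\kappa u_{a,j}}{2\ell},\qquad\phi(b,j,\pm)=\frac{\mathbf 1\pm\Gamma_{b,j}}2 .$$
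Any remaining actions are copies of action $1$, and we identify them with it. The contexts cycle through the vertices $e_1,\dots,e_d$.

*Mapping.* Draw independent uniform secrets $a_{i,b}\in[N]$ for $i\in[d]$ and $b\in[B]$. The concatenation of the vectors $\eta u_{a_{i,b}}$ over $b$ has Euclidean norm $\rho$. By Lemma B.1, we can choose the $i$th row $w_i\in[-1,1]^k$ of $W^*$ so that $\langle w_i,\Gamma_{b,j}\rangle=\eta u_{a_{i,b},j}$ for all $b$ and $j$. In context $e_i$,
$$\frac{1-\gamma}kQ^*(b,a)=\frac\gamma2\langle w_i,\mathbf 1\rangle+\frac{\gamma\kappa\eta}{2\ell}\,u_a\cdot u_{a_{i,b}} .$$
If $a\ne a_{i,b}$, then $1-u_a\cdot u_{a_{i,b}}\ge\alpha^2/2$, so the normalized gap is at least $\kappa\eta\alpha^2/(8\ell)>\theta$. A round with context $e_i$ and initial state $b$ is thus a mistake exactly when the agent misses $a_{i,b}$. Its feedback depends on no other secret.

*Counting mistakes.* Fix a pair $(i,b)$, which is almost surely visited infinitely often, and write $a^*=a_{i,b}$. Draw in advance the absorbing states $O_1,O_2,\dots$ of the expert's successive roll-outs at this pair. Condition on all other randomness: the other secrets and roll-outs, the initial states, and the coins of the agent and of its own transitions. These are independent of $(a^*,O_1,O_2,\dots)$. As long as all earlier visits to the pair were mistakes, the action at the $j$th visit is then a fixed function $\psi_j(O_1,\dots,O_{j-1})$.

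Let $T=\lfloor N/2\rfloor$. If the $O_j$ were uniform and independent of $a^*$, the event $a^*\in\{\psi_1,\dots,\psi_T\}$ would have probability at most $T/N\le1/2$. Given $a^*$, the true law of $O_j$ has $\chi^2$-divergence $\kappa^2/\ell\le\kappa^2/2$ from uniform. The KL divergence of $T$ samples is therefore at most $N\kappa^2/4\le1/8$. By Pinsker's inequality, the true probability of the event is at most $1/2+1/4$.

So with probability at least $1/4$, the first $T\ge N/3$ visits are all mistakes. Summing over the $dB$ pairs gives $\mathbb EM\ge dBN/12$ on average over $W^*$, and hence for some $W^*$. ∎

**Proof of the lower bound in Theorem 3.2.** Let $\ell_0=1+\lceil\Lambda\rceil$.

*Case $k<100\ell_0$.* Take $B=1$, $\ell=k$, $\rho=1/k$ and $N=\min\{A,\lfloor(13k^2\theta)^{-\beta}\rfloor\}$. Since $\beta\ge2/5$ and $k=O(\Lambda)$, we have $N\ge2$ when $\theta_0$ is small enough. Condition (1) reads $162k^4\theta^2N^{2/\beta}\le1$, which holds. As $\beta<2$,
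$$N\ge\frac{\min\{kA,\theta^{-\beta}\}}{338\,k^4},$$
and in this case $k=O(\min\{k,\Lambda\})$.

*Case $k\ge100\ell_0$.* Take $\ell=\ell_0$, $\rho=1/3$ and
$$U=\frac1{1458\,e^8\ell^2\theta^2},\qquad N=\min\{A,\lfloor U\rfloor\},\qquad B=\min\Big\{\Big\lfloor\frac k{100\ell}\Big\rfloor,\Big\lfloor\frac UN\Big\rfloor\Big\}.$$
For small $\theta_0$ we have $N\ge2$ and $B\ge1$. Since $N\le\theta^{-2}$, we have $N^{4/(\ell-1)}\le e^8$. Together with $BN\le U$, this gives (1). If $N=\lfloor U\rfloor$ or $B=\lfloor U/N\rfloor$, then $BN\ge U/2$. Otherwise $BN\ge kA/(200\ell)$. Either way, $BN=\Omega(\min\{kA,\theta^{-\beta}\}/\Lambda^2)$.

In both cases Lemma B.2 completes the proof. ∎

## C Proofs for Section 3.3

**Proof of Theorem 3.3.** Let $n=d-2$ and set
$$J=(n+1)q\le2d^3,\qquad\lambda=1000J^2(1-\gamma)\le1,\qquad\kappa=\lambda\epsilon=2000J^2\theta\le1 .$$

*Environment.* Define two lists, each with $2J+1$ vectors in $[-1,1]^2$:
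$$L_1=\Big\{\Big(\frac12,-\frac j{2J}\Big):-J\le j\le J\Big\},$$
$$L_0=\Big\{\Big(\frac12,-\frac{j+1/2}{2J}\Big):-J\le j<J\Big\}\cup\Big\{\Big(0,\frac{J+1/4}{2J}\Big)\Big\},$$
where $j$ ranges over integers. The actions are $0$ and $1$, and there are $O(J)$ states of three kinds.

- Every episode starts at the *root*. Action $i$ leads to the choice state $(i,v)$, with $v$ uniform in $L_i$.
- At a *choice state* $(i,v)$, action $1$ leads to the payoff state $(i,v,\pm)$ with probability $(1\pm\kappa)/2$. Action $0$ swaps these two probabilities.
- A *payoff state* $(i,v,\pm)$ moves, with probability $\lambda$, to $(i,v')$ for a fresh uniform $v'\in L_i$. Otherwise it stays in place. The action has no effect.

The payoff state $(i,v,\pm)$ has features $(\mathbf 1\pm v)/2$. All other states have features $\mathbf 1/2$.

*Contexts and mapping.* Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. For a secret $x$, let the first column of $W^*$ be $(x_1/q,\dots,x_n/q,-1/q,0)$, and let the second column be all ones. Given a sample $(u,b)$ and a uniform bit $\omega$, put $b'=b+\omega\lfloor q/2\rfloor\bmod q$ and use the context
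$$c=\Big(\frac{u_1}J,\dots,\frac{u_n}J,\ \frac{b'}J,\ 1-\frac{\sum_ju_j+b'}J\Big)\in\Delta_{d-1}.$$
Then $w=(W^*)^Tc=(\zeta/J,1)$, where $\zeta=(u\cdot x-b')/q\in[-J,J]$. For an LWE sample and $q\ge20$,
$$\operatorname{dist}(\zeta,\mathbb Z)\le\tfrac18\ \text{ if }\omega=0,\qquad\operatorname{dist}(\zeta,\mathbb Z)\ge\tfrac38\ \text{ if }\omega=1 .$$

On $[-J,J]$ we have the identity
$$\sum_{j=-J}^J|\zeta-j|-\sum_{j=-J}^{J-1}\big|\zeta-j-\tfrac12\big|=J+\operatorname{dist}(\zeta,\mathbb Z).$$
Indeed, both sides equal $J$ at $0$, have slope $1$ on each interval $(j,j+\frac12)$, and have slope $-1$ on each interval $(j+\frac12,j+1)$. Let $E_i$ be the average of $|w\cdot v|$ over $v\in L_i$. The identity gives
$$E_1-E_0=\frac{\operatorname{dist}(\zeta,\mathbb Z)-1/4}{2J(2J+1)},\qquad\text{so}\qquad E_\omega-E_{1-\omega}\ge\frac1{48J^2}.$$

*Values.* Subtract the constant $w\cdot\mathbf 1/2$ from all rewards, which changes no gap. Let $U_i$ be the average optimal value of the choice states $(i,v)$, and let $D=1-\gamma+\gamma\lambda$. The payoff state $(i,v,\pm)$ has value $(\pm w\cdot v/2+\gamma\lambda U_i)/D$. The two actions at $(i,v)$ therefore have values
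$$\frac\gamma D\Big(\pm\frac{\kappa\,w\cdot v}2+\gamma\lambda U_i\Big).$$
Since $|w\cdot v|\le1$ and $D\ge\gamma\lambda$, these differ by at most $\kappa/\lambda=\epsilon$. Hence no state other than the root is ever marked.

Averaging the larger of the two values over $v$, and using $D-\gamma^2\lambda=(1-\gamma)(1+\gamma\lambda)$, we obtain
$$U_i=\frac{\gamma\kappa E_i}{2(1-\gamma)(1+\gamma\lambda)}.$$
Action $i$ at the root has value $\gamma U_i$. As $\gamma\ge1/2$,
$$\gamma(U_\omega-U_{1-\omega})\ge\frac\kappa{768J^2(1-\gamma)}>\epsilon .$$
A round is thus a mistake exactly when the agent's action at the root differs from $\omega$.

*Simulating the expert.* A simulator that knows $\omega$ can decide whether a round is a mistake. To produce a roll-out, it plays $\omega$ at the root and a fresh uniform action at every choice state. Its state transitions differ from the expert's only at choice states. Each such transition contributes KL divergence at most $\kappa^2$, which is the $\chi^2$-divergence of $\mathrm{Bernoulli}((1\pm\kappa)/2)$ from a fair coin. A roll-out visits at most $1+\lambda H$ choice states in expectation. Let
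$$T=\Big\lfloor\frac1{200\kappa^2(1+\lambda H)}\Big\rfloor .$$
Condition on the secret, the samples and the bits. By the chain rule, the KL divergence of $T$ true rounds from $T$ simulated rounds is at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

We have $\kappa^2(1+\lambda H)=O(d^{18}\theta^2\log(8/\theta))$. For small enough $C_3$, the bound in the theorem is therefore zero when $T<16$, and at most $T/4$ otherwise. So assume $T\ge16$.

*The distinguisher.* Given $T$ samples, draw independent uniform bits $\omega_t$, form the contexts, and run the agent against the simulated expert. Accept if the agent makes fewer than $T/4$ mistakes. This takes time polynomial in $n$ and does not use $x$.

If the samples are uniform, $\omega_t$ is independent of the context and of all earlier rounds. The number of mistakes is then $\mathrm{Binomial}(T,1/2)$, and the test accepts with probability at most $e^{-T/8}\le e^{-2}$. By the assumption, it accepts LWE samples with probability at most $e^{-2}+o(1)$. In the true interaction, it follows that
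$$\Pr(M<T/4)\le e^{-2}+\frac1{20}+o(1)<\frac12$$
for large $d$. This probability is an average over the secret and the contexts, so the same bound holds for some fixed $W^*$ and some fixed sequence of contexts. ∎
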